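\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\II{\mathcal{I}}
\def\one{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Age of information under dynamic service preemption\\
at an unknown traffic load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic preemption rule decides whether an arriving message displaces
the one in service by looking only at the service the latter has received.
Such rules are normally tuned to the traffic load. We show that, up to a
constant factor, tuning is unnecessary if the rule may alternate between
allowing and forbidding preemption. For a single server with Poisson
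arrivals and i.i.d.\ positive service times of known distribution and
finite mean, we construct one explicit rule whose mean Age of Information
(AoI) is within a factor $15$ of optimal at every arrival rate. The optimum
is over all causal policies: they may know the rate, store any number of
messages and resume preempted ones, but do not know service times in
advance. We also find how many alternations are needed. If the rate is
known to within a factor $R$, and a deterministic rule may forbid
preemption on at most $k$ intervals of attained service, then the best
factor that can be guaranteed for all service-time distributions is
$\Theta\big(\sqrt{Q/\ln(eQ)}\big)$, where $Q=R^{1/k}$. Even a randomized
rule needs $\Omega(\log R)$ alternations, in the worst case, to guarantee
a constant factor.
\end{abstract}

\section{Introduction}

Messages arrive at a server which transmits them to a monitor. The Age of
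Information (AoI) at time $t$ is $\alpha(t)=t-A(t)$, where $A(t)$ is the
arrival time of the freshest message delivered by $t$; see \cite{Yates21}.
Since a fresh message makes older ones useless, it may pay to abandon a
transmission when a new message arrives.

The classical small-buffer policies make this decision in advance
\cite{Inoue19}. The system $\PP_1$ always preempts. The systems $\BB_1$
and $\PP_2$ never do: the first blocks arrivals during a service, and the
second keeps the latest of them in a waiting cell. Kesidis,
Konstantopoulos and Zazanis \cite{KKZ} introduced the dynamic policy
$\PP_{2,\theta}$, which preempts only if the message in service has
received at most $\theta$ units of service. They analyzed its stationary
AoI, reported an example in which it beats the three static policies, and
suggested a variant which preempts only \emph{after} $\theta$. They asked
which policies are best for a given model.

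Later work has concentrated on late preemption. Timeouts were optimized
for sources that generate messages at will in \cite{Arafa19,Champati20}.
For Poisson arrivals, a constant preemption probability is studied in
\cite{Moltafet25}. The mean AoI of a bufferless system whose preemption
probability is any function of attained service is found in
\cite{Akar26,Moltafet26}, where thresholds and probabilities are then
tuned numerically. Multi-threshold policies appear in \cite{Liyana26}, and
\cite{Li26} gives optimality equations for bufferless policies that also
observe the AoI. The optimized policies in these works are computed for a
given arrival model. For instance, the best threshold found in
\cite{Akar26} moves with the arrival rate.

The static policies need no such information. The closest guarantees we
know that hold at all loads are those of Bedewy, Sun and Shroff
\cite{Bedewy}. For arbitrary arrivals, serving the freshest message with
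preemption is optimal under exponential service, and doing so without
preemption is within an additive constant of optimal under
new-better-than-used service. Both results restrict the service-time
distribution $G$.

We ask how much a dynamic rule can achieve for Poisson arrivals and an
\emph{arbitrary} known $G$ with finite mean, when the rule may not depend
on the arrival rate $\lambda$. Call an interval of attained service on
which preemption is forbidden a \emph{window}. The policy $\PP_{2,\theta}$
and its variant have one window each. We prove the following.
\begin{itemize}
\item For each $G$ there is an explicit, possibly infinite, set of windows
whose mean AoI is within a factor $15$ of the causal optimum for all
$\lambda$ at once (Proposition \ref{prop:all}). For a bathtub-shaped hazard
rate this rule is $\PP_{2,\theta}$, with an explicit $\theta$.
\item With $k$ windows and $\lambda$ known to within a factor $R$, the best
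factor that can be guaranteed for all $G$ is of order $\sqrt{Q/\ln(eQ)}$,
$Q=R^{1/k}$. The upper and lower bounds match up to absolute constants,
uniformly in $k$ and $R$ (Proposition \ref{prop:k}). In particular, the
number of windows needed for a constant factor is $\Theta(\log R)$.
\item Randomizing the decision does not reduce this order. Moreover, there
is one bounded $G$ for which every fixed threshold rule, and every fixed
monotone preemption probability, loses an unbounded factor as $\lambda$
varies (Proposition \ref{prop:rand}).
\end{itemize}
The negative results concern rules that see only attained service. They do
not apply to policies that estimate $\lambda$ or observe the AoI.

The construction rests on the early preemption of \cite{KKZ}. A message
survives a preemptible stretch of length $\theta$ with probability
$e^{-\lambda\theta}$, so the stretch acts as a test of the load. A suitable
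sequence of such tests admits messages to long windows mainly when traffic
is light enough to make this worthwhile.

We borrow several tools. Our lower bound for causal policies adapts the
restart bound of Luby, Sinclair and Zuckerman \cite{LSZ} to a limited
supply of fresh messages. (Their universal strategy addresses an unknown
$G$, whereas our unknown is $\lambda$.) We describe $G$ by its
total-time-on-test curve \cite{BC75}, and replace that curve by its concave
majorant as in Myerson's ironing \cite{Myerson}.

Section \ref{sec:prelim} defines the systems and bounds the AoI of every
causal policy from below. Section \ref{sec:all} constructs the rule for all
loads. Section \ref{sec:k} treats a limited number of windows. Section
\ref{sec:ex} gives examples, and Section \ref{sec:sum} lists open questions.

\section{System Definition and Preliminaries}\label{sec:prelim}

Arrivals are Poisson with rate $\lambda$, and we write $h=1/\lambda$.
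Service times are i.i.d.\ copies of $\sigma$, independent of the arrivals,
with $\sigma>0$ a.s.\ and $\E\sigma=1/\mu<\infty$. Their distribution
function is $G$. Put $\bar G=1-G$ and
\[
m(u)=\E(\sigma\wedge u)=\int_0^u\bar G(v)\,dv .
\]

A \emph{causal policy} operates a unit-rate server with an unlimited
buffer. It may idle, share the server, discard, preempt, resume and
randomize. It knows $\lambda$, $G$ and the past, but learns about a service
time only by serving the message. Each message has one service time and
departs when it has received that much service. Let $\alpha^*$ be the
infimum of $\liminf_{t\to\infty} t^{-1}\int_0^t\E\alpha(v)\,dv$ over causal
policies, for a system started empty with $A(0)=0$.

\paragraph{Rules.}
A \emph{rule} is a measurable function $\pi:[0,\infty)\to[0,1]$. An arrival
to an empty system enters service. If the message in service has attained
service $u$, then with probability $\pi(u)$ the arrival takes the server
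and all older messages are discarded. Otherwise, in the two-cell system,
the arrival replaces the contents of the waiting cell, whose occupant
enters service at the next departure. In the one-cell system it is lost.
\emph{All our results hold for both systems.}

For a set $W$, ``the rule $W$'' means $\pi=\one_{W^c}$. It has at most $k$
windows if $W$ is a union of at most $k$ intervals. Thus $\PP_{2,\theta}$ is
the two-cell system with $W=(\theta,\infty)$. Under any rule the system
regenerates when it empties. We take it in steady state, and call
$\E\alpha(0)/\alpha^*\ge1$ the \emph{loss} of the rule.

Call the stay of one message in the server an \emph{attempt}. Attempts are
i.i.d., with length $\sigma\wedge\zeta$, where $\zeta\in(0,\infty]$ is
independent of $\sigma$ and
\[
\P(\zeta>u)=S(u):=\exp\Big(-\lambda\int_0^u\pi(v)\,dv\Big).
\]
The success probability and mean length of an attempt are
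\[
p=\E S(\sigma)=\E G(\zeta),\qquad
M=\E m(\zeta)=\int_0^\infty S(u)\bar G(u)\,du .
\]
Let $\eta$ be the rate of attempts. Each message makes at most one attempt
and attempts do not overlap, so
\begin{equation}\label{eta}
\eta h\le 1,\qquad \eta M\le 1 .
\end{equation}
By Palm inversion \cite{BB}, the probability that a message is in service
at time $0$ with attained service in $du$ is $\eta S(u)\bar G(u)\,du$.

We use the standard forward description of age. Let $t+T_t$ be the first
departure time of a message that arrived after $t$. Then
$\{\alpha(t+\nu)<\nu\}=\{T_t\le\nu\}$, so $\E\alpha(0)=\E T_0$ in steady
state. Let $D$ be the first time at which a message that arrived after $0$
enters service. From time $D$, attempts follow one another until one
succeeds, which happens at $T_0$. Also, departures have rate $\eta p$, so
$\P(T_0\le\nu)\le\eta p\nu$. Wald's identity and integration give,
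respectively,
\begin{equation}\label{age}
\E\alpha(0)=\E D+\frac Mp,\qquad \E\alpha(0)\ge\frac1{2\eta p}.
\end{equation}

\paragraph{A concave majorant.}
Let $\omega=\sup\{u:G(u)<1\}\le\infty$. The map $m$ is an increasing
homeomorphism from $[0,\omega]$ to $[0,1/\mu]$. Denote its inverse by
$x\mapsto u_x$, and set
\[
F(x)=G(u_x)\quad(0\le x\le 1/\mu),\qquad F(x)=1\quad(x\ge1/\mu),
\qquad \bar F=1-F.
\]
So $F(x)$ is the chance of completing a message under a timeout that costs
$x$ units of work on average. Let $\psi$ be the least concave majorant of
$F$ on $[0,\infty)$. It is continuous, vanishes at $0$, increases strictly
on $[0,1/\mu]$, and equals $1$ afterwards. By concavity, the function
\[
L(x)=x/\psi(x),\qquad x>0,
\]
is nondecreasing.

A point where $F=\psi$ is a \emph{contact point}. Since $F$ is upper
semicontinuous, $\{F<\psi\}$ is an open subset of $(0,1/\mu)$. We call its
components \emph{gaps}. The ends of a gap are contact points, and $\psi$ is
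affine between them.

\begin{lemma}\label{lem:lower}
$\alpha^*\ge L(h)$.
\end{lemma}
\begin{proof}
Let $y_0+y_1x$ be a supporting line of $\psi$ at $h$. Then $y_0,y_1\ge0$,
$\lambda y_0+y_1=1/L(h)$, and
\[
G(u)=F(m(u))\le y_0\one(u>0)+y_1m(u),\qquad u\ge0 .
\]
Fix a causal policy and $t,\nu>0$, and put $T=T_t\wedge\nu$. Number the
messages that arrive after $t$. Run the policy as if message $i$ could
never finish. Let $U_i$ be the service it receives in this run up to time
$t+\nu$ or the first departure of another numbered message, whichever comes
first. Then $U_i$ is independent of the service time $\sigma_i$.

The true run agrees with this one until message $i$ finishes. So in the
true run, by time $t+T$, message $i$ has received service
$\sigma_i\wedge U_i$, and it has departed if and only if $\sigma_i\le U_i$.
Hence
\[
\P(T_t\le\nu)\le\sum_i\E G(U_i)
\le y_0\,\E\sum_i\one(U_i>0)+y_1\,\E\sum_i(\sigma_i\wedge U_i).
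\]
The first sum on the right is at most the number of arrivals in $(t,t+T]$,
whose mean is $\lambda\E T$ by optional stopping. The second is at most
$T$. Thus $\P(T_t\le\nu)\le\E T/L(h)$. Adding $\P(T_t>\nu)\le\E T/\nu$ gives
\[
\E(T_t\wedge\nu)\ge\big(1/L(h)+1/\nu\big)^{-1}\quad\text{for every }t.
\]
Finally, computing the area of $\{(t,v):A(v)\le t<v\le n\}$ in two ways
shows that $\int_0^n\alpha(v)\,dv\ge\int_0^{n-\nu}(T_t\wedge\nu)\,dt$. Take
expectations, divide by $n$, and let $n\to\infty$ and then $\nu\to\infty$.
\end{proof}

\section{One Rule for All Traffic Loads}\label{sec:all}

A \emph{chord} is an interval $(a,b)$, $0\le a<b\le1/\mu$, whose ends are
contact points. Write the line through $(a,F(a))$ and $(b,F(b))$ as
\[
\ell(x)=(x+\beta)/\kappa .
\]
By concavity, $\ell\ge\psi$ outside $(a,b)$, so $\kappa>0$ and $\beta\ge0$.
If the chord is a gap, then $\ell=\psi$ on $[a,b]$. Define
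\begin{equation}\label{delta}
\delta=\int_a^b\frac{\beta\,dx}{x+\beta}=\beta\ln\frac{F(b)}{F(a)}<b-a,
\end{equation}
with $\delta=0$ if $\beta=0$. The \emph{window of the chord} is the interval
$(u_{a+\delta},u_b)$. Let $W^*$ be the union of the windows of all gaps.
This set depends on $G$ alone.

\begin{proposition}\label{prop:all}
For every $G$ as in Section \ref{sec:prelim} and every $\lambda=1/h>0$, the
rule $W^*$ satisfies
\[
L(h)\le\alpha^*\le\E\alpha(0)\le 15\,L(h).
\]
\end{proposition}

To see where \eqref{delta} comes from, note that
$(h+b)/F(b)<(h+a)/F(a)$ exactly when $h>\beta$. These are the loads at
which the timeout $u_b$ takes less time per success than the timeout $u_a$.
Our $\delta$ makes $F(b)e^{-\delta/h}>F(a)$ hold at the same loads.

The proof is divided into three lemmas. For use in Section \ref{sec:k},
they concern any family $\II$ of disjoint chords and the rule $W$ given by
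the union of their windows.

\begin{lemma}\label{lem:p}
For every $x\ge0$ we have $p\ge F(x)e^{-x/h}$. If $h$ lies in a chord of
$\II$ with line $\ell$, then $p\ge\ell(h)/e$.
\end{lemma}
\begin{proof}
Let $0\le y\le x\le1/\mu$, with $F(x)>0$ and $(u_y,u_x)\subset W$. On the
event $\{\sigma\le u_x\}$ we have
$S(\sigma)\ge\exp(-(\sigma\wedge u_y)/h)$. Off this event,
$\sigma\wedge u_y$ takes its largest value, so
$\E(\sigma\wedge u_y\mid\sigma\le u_x)\le m(u_y)=y$. By Jensen's inequality,
\begin{equation}\label{jensen}
p\ge F(x)e^{-y/h}.
\end{equation}
Taking $y=x$ proves the first claim for $x\le1/\mu$, and hence for all $x$.

Now let $h\in(a,b)\in\II$, and define
\[
f(x)=\ell(x)\exp\Big\{-\frac1h\Big(a+\int_a^x\frac{\beta\,dy}{y+\beta}\Big)\Big\},
\qquad a\le x\le b .
\]
The first claim gives $f(a)\le p$, and \eqref{jensen} with $x=b$ and
$y=a+\delta$ gives $f(b)\le p$. The function $f$ is a constant multiple of
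$(x+\beta)^{1-\beta/h}$, so it is monotone. Therefore
$p\ge f(h)\ge\ell(h)/e$.
\end{proof}

Next we bound the time spent in windows. Define
\[
V(u)=\int_{W\cap(u,\infty)}S(v)\bar G(v)\,dv .
\]
An attempt that has lasted $u$ will spend a further $V(u)/(S(u)\bar G(u))$
in windows, on average.

\begin{lemma}\label{lem:V}
Suppose that the number $B>0$ satisfies, for every chord $(a,b)\in\II$,
\begin{equation}\label{H}
b-x\le B\,(1+\beta/h)\,\big(F(b)-F(x)\big),\qquad a\le x\le b .
\end{equation}
Then
\[
V(0)\le3Bp,\qquad \int_0^\infty V(u)\,du\le B\big(\tfrac72M+2h\big).
\]
\end{lemma}
\begin{proof}
Choose the unit of time so that $h=1$. For a chord $I=(a,b)\in\II$ put
\[
\Delta=F(b)-F(a),\qquad s=S(u_b),\qquad d=S(u_a)-s=\P(u_a<\zeta<u_b).
\]
Note that $S=s$ throughout the window of $I$. The chords are disjoint, so
the formulas for $p$ and $M$ give the following bounds on sums over $\II$:
\begin{equation}\label{sums}
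\sum s\Delta\le p,\qquad \sum F(a)d\le p,\qquad
\sum ad\le M,\qquad \sum d\le1 .
\end{equation}

Suppose that $\beta\ge1$, and let $r=F(b)/F(a)=(b+\beta)/(a+\beta)$. The
interval $(u_a,u_{a+\delta})$ lies outside $W$ and has length at least
$\delta/\bar F(a)$. By convexity of the exponential,
\[
\bar F(a)\,d\ge\bar F(a)\,s\big(e^{\delta/\bar F(a)}-1\big)
\ge s(e^\delta-1)=s(r^\beta-1).
\]
Since $\Delta=F(a)(r-1)$, Taylor's formula for $r^\beta$ at $r=1$ yields
\begin{align}
\beta s\Delta&\le F(a)\bar F(a)\,d &&\text{if }\beta\ge1,\label{first}\\
\beta(\beta-1)\,s\,(r-1)^2&\le2\bar F(a)\,d &&\text{if }\beta\ge2.\label{second}
\end{align}

Let $V_I(u)$ be the contribution of the window of $I$ to $V(u)$. It
vanishes for $u\ge u_b$. For $u<u_b$ and $x=a\vee m(u)$, \eqref{H} gives
\begin{equation}\label{VI}
V_I(u)\le s(b-x)\le B(1+\beta)\,s\,\big(F(b)-F(x)\big).
\end{equation}
Take $u=0$, and use \eqref{first} and \eqref{sums}:
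\[
V(0)\le2B\sum s\Delta+B\sum_{\beta\ge1}\beta s\Delta\le3Bp .
\]

For the second claim, fix $u$ and consider, for chords with $u<u_b$, the
events
\[
E_I=\{u\vee u_a<\sigma\wedge\zeta\le u_b\}.
\]
They are disjoint subsets of $\{\sigma\wedge\zeta>u\}$, so
$\sum\P(E_I)\le S(u)\bar G(u)$. Counting only successful attempts shows that
$\P(E_I)\ge s(F(b)-F(x))$. There are three cases in \eqref{VI}.
\begin{itemize}
\item If $\beta\le2$, then $V_I(u)\le3B\,\P(E_I)$.
\item If $\beta>2$ and $u\le u_a$, then
$\P(E_I)\ge\P(\sigma>u_a,\ u_a<\zeta<u_b)=\bar F(a)d$. By \eqref{first},
$V_I(u)\le\frac32B\beta s\Delta\le\frac32B\,\P(E_I)$.
\item If $\beta>2$ and $u_a<u<u_b$, then
$V_I(u)\le3B\,\P(E_I)+B(\beta-2)s\,(F(b)-G(u))$.
\end{itemize}
Summing over chords and integrating,
\begin{equation}\label{intV}
\int_0^\infty V(u)\,du\le3BM+
B\sum_{\beta>2}(\beta-2)\,s\int_{u_a}^{u_b}\big(F(b)-G(u)\big)\,du .
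\end{equation}
On $(u_a,u_b)$ we have
$(F(b)-G(u))/\bar G(u)=1-\bar F(b)/\bar G(u)\le\Delta/\bar F(a)$. So the
last integral is at most
\[
\frac{(b-a)\Delta}{\bar F(a)}\le\frac{(a+\beta)(r-1)^2}{\bar F(a)} .
\]
By \eqref{second}, and since $4(\beta-2)\le\beta(\beta-1)$, each term of
the sum in \eqref{intV} is at most
\[
\frac{2(\beta-2)(a+\beta)}{\beta(\beta-1)}\,d\le\Big(\frac a2+2\Big)d .
\]
By \eqref{sums}, these terms add up to at most $M/2+2$.
\end{proof}

\begin{lemma}\label{lem:age}
Under \eqref{H}, $\E\alpha(0)\le h/p+\frac{23}2B$.
\end{lemma}
\begin{proof}
An attempt is preempted with probability
$1-p=\lambda\int_{W^c}S\bar G\,du$. So $M=h(1-p)+V(0)$, and Lemma
\ref{lem:V} gives
\[
M/p\le h/p-h+3B .
\]
Before time $D$, only messages present at time $0$ are served. We split
$[0,D]$ into three parts.

The first is the time during which the server is idle or the attained
service lies outside $W$. An arrival during this time enters service at
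once, and at most one arrival in $(0,D]$ does so. Since arrivals have rate
$1/h$, this part has mean at most $h$.

The second is the time spent in windows by the message in service at $0$.
Its mean is $\eta\int_0^\infty V(u)\,du$, which is at most $\frac{11}2B$ by
Lemma \ref{lem:V} and \eqref{eta}.

The third is the time spent in windows by the message waiting at $0$, if
there is one and it is served. Its mean is at most $V(0)\le3B$.

Hence $\E D\le h+\frac{17}2B$, and \eqref{age} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $\II$ be the family of all gaps. The line of a gap satisfies
$\ell\ge\psi\ge F$ everywhere. Therefore $b-x\le\kappa(F(b)-F(x))$ on the
gap, and
\[
\kappa=\frac{h+\beta}{\ell(h)}\le L(h)(1+\beta/h).
\]
So \eqref{H} holds with $B=L(h)$. The point $h$ is a contact point or lies
in a gap, and in both cases Lemma \ref{lem:p} gives $p\ge\psi(h)/e$. By
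Lemma \ref{lem:age}, $\E\alpha(0)\le(e+\frac{23}2)L(h)\le15L(h)$. The lower
bound is Lemma \ref{lem:lower}.
\end{proof}

\section{The Number of Windows}\label{sec:k}

Suppose now that $\lambda$ is known to within a factor $R\ge1$. After a
change of time unit, $h\in[1,R]$. The \emph{loss on $[1,R]$} of a rule is
the supremum of its loss over these $h$. For an integer $k\ge1$, let
$K_{k,R}$ be the smallest $K\ge e$ with $(K^2\ln K)^k\ge R$. Up to absolute
constants, $K_{k,R}$ equals $\sqrt{R^{1/k}/\ln(eR^{1/k})}$.

\begin{proposition}\label{prop:k}
Let $k\ge1$ and $R\ge1$.
\begin{enumerate}
\item[(i)] For every $G$ as in Section \ref{sec:prelim}, some rule with at
most $k$ windows has loss at most $27K_{k,R}$ on $[1,R]$.
\item[(ii)] There is a $G$ supported on $k+2$ points for which every rule
with at most $k$ windows has loss at least $K_{k,R}/72$ on $[1,R]$.
\end{enumerate}
\end{proposition}

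Say that a rule $\pi$ has \emph{at most $k$ valleys} if, for every $z$, the
set $\{\pi<z\}$ is a union of at most $k$ intervals. A monotone rule has at
most one valley, and a step function with $k$ pieces has at most $k$.

\begin{proposition}\label{prop:rand}
\begin{enumerate}
\item[(i)] If $K\ge e$ and $(2K^3\ln K)^k\le R$, there is a $G$ supported
on $k+2$ points for which every rule with at most $k$ valleys has loss at
least $K/72$ on $[1,R]$.
\item[(ii)] Let $\sigma$ take the values $(n!)^{-4}$, $n\ge1$, with
$G\big((n!)^{-4}\big)=(n!)^{-3}$. Then the loss of every fixed rule with
finitely many valleys is unbounded over $\lambda>0$.
\end{enumerate}
\end{proposition}

So a rule that guarantees a given constant loss needs $\Omega(\log R)$
valleys in the worst case, whereas any $k\ge\max(1,\frac12\ln R)$ windows
suffice for loss $27e$. The next lemma gives the upper bound, and the one
after it gives all three lower bounds.

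\begin{lemma}\label{lem:sparse}
Let $K\ge e$ and $Q=K^2\ln K$. There is a family of at most $k$ disjoint
chords whose rule satisfies $\E\alpha(0)\le27K\,L(h)$ for all
$h\in[1,Q^k]$.
\end{lemma}
\begin{proof}
Call a gap $(a,b)$ \emph{large} if
\[
b>\ln K\quad\text{and}\quad F(b)\ge(K\ln K)F(a).
\]
There are finitely many large gaps, because their values $F(b)$ lie in
$[\psi(\ln K),1]$ and any two differ by a factor of at least $e$.

Group the large gaps from left to right. The leader $(a_j,b_j)$ of group
$j$ is the first large gap not yet assigned. The group consists of the
leader and all later large gaps $(a,b)$ with $L(b)\le KL(b_j)$. From one
leader to the next, $L(b_j)$ grows by a factor of at least $K$, and
$F(b_j)$ by a factor of at least $K\ln K$. Since $b_j=L(b_j)F(b_j)$,
\begin{equation}\label{leaders}
b_j\ge Q^{j-1}\ln K .
\end{equation}
Let $(a_j',b_j')$ be the last gap of group $j$. Let $\II$ consist of the
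chords $(a_j,b_j')$ of the first $k$ groups, or of all groups if there are
fewer. Fix $h\in[1,Q^k]$.

We first verify \eqref{H} with $B=2KL(h)$. Let $\ell(x)=(x+\beta)/\kappa$
be the line of the chord $(a_j,b_j')$. For $x\in[b_j,b_j']$,
\[
\frac{\ell(x)}x\ge\frac{\ell(b_j')}{b_j'}=\frac1{L(b_j')}
\ge\frac1{KL(x)}=\frac{\psi(x)}{Kx}.
\]
The inequality $\ell\ge\psi/K$ extends to $[a_j,b_j]$, since both sides are
affine there and it holds at the ends. It also holds outside the chord.
Hence
\begin{equation}\label{merged}
\ell(h)\ge\psi(h)/K,\qquad
\kappa=\frac{h+\beta}{\ell(h)}\le KL(h)(1+\beta/h).
\end{equation}
As $F(a_j')\le F(b_j')/2$, the slope of $\psi$ on the last gap is at least
$F(b_j')/(2b_j')\ge1/(2\kappa)$. By concavity, for all $x\le b_j'$,
\[
F(b_j')-F(x)\ge\psi(b_j')-\psi(x)\ge\frac{b_j'-x}{2\kappa}.
\]
Together with \eqref{merged}, this proves \eqref{H}.

Next we show that
\begin{equation}\label{pK}
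p\ge\frac{\psi(h)}{e(K+1)} .
\end{equation}
If $h$ is a contact point or lies in a chord of $\II$, this follows from
Lemma \ref{lem:p} and \eqref{merged}. Otherwise $h$ lies in a gap $(a,b)$
disjoint from those chords. If $b\le h\ln K$, Lemma \ref{lem:p} gives
$p\ge F(b)/K\ge\psi(h)/K$. So assume $b>h\ln K$. We claim that
\[
hF(b)/b\le KF(a).
\]
If the gap is not large, then $F(b)<(K\ln K)F(a)$ and the claim follows.
If it is large, it comes after group $k$. Then $L(b)>KL(b_k)$ and
$F(a)\ge F(b_k)$, so by \eqref{leaders},
\[
\frac{hF(b)}b=\frac h{L(b)}\le\frac{Q^kF(b_k)}{Kb_k}
\le\frac{QF(a)}{K\ln K}=KF(a).
\]
This proves the claim. Now $\psi(h)\le F(a)+hF(b)/b\le(K+1)F(a)$, while
$p\ge F(a)/e$ by Lemma \ref{lem:p}. So \eqref{pK} holds.

By Lemma \ref{lem:age},
$\E\alpha(0)\le\big(e(K+1)+23K\big)L(h)\le27K\,L(h)$.
\end{proof}

For the lower bounds we use staircase distributions. A good rule must
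protect the message somewhere shortly before each step, and must allow
preemption somewhere after it.

\begin{lemma}\label{lem:stairs}
Let $r\ge K\ge e$ and $0<z\le1$ satisfy $2zr\ge K\ln r$, and put
$\epsilon=z/(2\ln r)$. Let $G$ be purely atomic, with largest atom $\omega$
and $G(\omega-)\le1/2$. Suppose it has atoms
$t_0<\dots<t_k<t_{k+1}=\omega$ such that, for $0\le j\le k$,
\begin{equation}\label{stairs}
t_{j+1}\ge Kr\,t_j,\qquad G(t_j-)\le\frac{G(t_j)}r,\qquad
\sum_{\text{atoms }v>t_j}\frac{G(v)}v\le\frac{2G(t_j)}{Kt_j}.
\end{equation}
Let $W$ be a union of at most $k$ intervals, and let the rule $\pi$ satisfy
$\pi\le1/K$ on $W$ and $\pi\ge z$ off $W$. Then its loss is at least $K/72$
for some $h\in[\epsilon t_0,\epsilon t_k]$.
\end{lemma}
\begin{proof}
Consider $t=t_j$ with $j\le k$, put $g=G(t)\le1/2$, and let $h\le t$. The
one-cell system with window $(0,t)$ has $\E D\le t+h$, $M\le t+h$ and
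$p\ge g$. By \eqref{age},
\[
\alpha^*\le(t+h)(1+1/g)\le3t/g .
\]
In view of the second part of \eqref{age}, it suffices to find $j$, and
$h\le t_j$ in the stated range, for which the rule $\pi$ has
\begin{equation}\label{goal}
\eta p\le\frac{12g}{Kt}.
\end{equation}

For $0<u\le\omega$ we have $M\ge uS(u)/2$, so $\eta S(u)\le2/u$ by
\eqref{eta}. Split $p=\E S(\sigma)$ according to whether $\sigma$ is less
than, equal to, or greater than $t$. By \eqref{eta} and \eqref{stairs},
\begin{equation}\label{three}
\eta p\le\frac g{rh}+\eta S(t)\,g+\frac{4g}{Kt}.
\end{equation}

The interval $[t_j,Kt_j]$ lies between $(t_j/2,t_j)$ and
$(t_{j+1}/2,t_{j+1})$. Either $W$ misses one of the $k+1$ intervals
$(t_j/2,t_j)$, $0\le j\le k$, or one of its components meets two of them.
So one of the following cases occurs. In both we use $\epsilon\le1/2$ and
$\epsilon r\ge K/4$.

\emph{Case 1: $W\cap(t_j/2,t_j)=\emptyset$ for some $j\le k$.} Take
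$h=\epsilon t$. Then $S(t)\le e^{-zt/(2h)}=1/r$. Each of the first two
terms of \eqref{three} is at most $g/(rh)\le4g/(Kt)$, which gives
\eqref{goal}.

\emph{Case 2: $[t_j,Kt_j]\subset W$ for some $j<k$.} Take $h=t$. This is in
the stated range because $\epsilon Kr\ge K^2/4\ge1$. Then
$S(Kt)\ge S(t)/e$, so $\eta S(t)\le2e/(Kt)$. The right side of
\eqref{three} is at most $(1+2e+4)g/(Kt)$, which again gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:k} and \ref{prop:rand}]
Proposition \ref{prop:k}(i) is Lemma \ref{lem:sparse} with $K=K_{k,R}$.

Given $K,r,z$ as in Lemma \ref{lem:stairs}, let $G$ be supported on the
points $t_j$ defined by
\[
t_j=(Kr)^j/\epsilon,\qquad G(t_j)=r^{\,j-k-1},\qquad 0\le j\le k+1 .
\]
The ratio $G(t_j)/t_j$ falls by a factor $K$ at each step, so
\eqref{stairs} holds. The range of $h$ in the lemma is $[1,(Kr)^k]$.

Proposition \ref{prop:k}(ii) is trivial if $K_{k,R}=e$. Otherwise take
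$K=K_{k,R}$, $r=K\ln K$ and $z=1$. Then $(Kr)^k=R$, and $2zr\ge K\ln r$
because $r\le K^2$.

For Proposition \ref{prop:rand}(i), take $r=2K^2\ln K$, $z=1/K$ and
$W=\{\pi<1/K\}$. Now $2zr\ge K\ln r$ because $r\le K^4$.

For Proposition \ref{prop:rand}(ii), let $\pi$ have at most $k$ valleys and
let $K\ge e$ be arbitrary. Take $r=K^3$, $z=1/K$ and $W=\{\pi<1/K\}$. Let
$t_0<\dots<t_k$ be any atoms $(n!)^{-4}$ with $n\ge K$. Here
$G(\omega-)=1/8$, and \eqref{stairs} holds because $n^4\ge Kr$,
$(n+1)^3\ge r$ and $\sum_{i=1}^{n-1}i!\le2\,(n-1)!$. So the loss is at least
$K/72$ at some load.
\end{proof}

\section{Examples}\label{sec:ex}

For the common hazard-rate shapes, $W^*$ is one of the rules of \cite{KKZ}.

\begin{corollary}
Let $G$ have a density and a finite mean, and consider its hazard rate on
$(0,\omega)$. Each of the following policies has loss at most $15$ at every
$\lambda>0$.
\begin{enumerate}
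\item[(i)] If the hazard rate is first nonincreasing and then
nondecreasing: $\PP_{2,\theta}$ with $\theta=u_{a+\delta}$, where
$(a,1/\mu)$ is the only gap.
\item[(ii)] If it is first nondecreasing and then nonincreasing: the rule
$W=(0,u_b)$, where $(0,b)$ is the only gap.
\end{enumerate}
In either case, if there is no gap the policy is $\PP_1$.
\end{corollary}
\begin{proof}
The derivative of $F$ at $m(u)$ is the hazard rate at $u$. In case (i), $F$
is therefore concave on some $[0,x_0]$ and convex on $[x_0,1/\mu]$. A gap
$(a,b)$ must have $b>x_0$. If $b<1/\mu$, the convex function $F-\ell\le0$ on
$[x_0,1/\mu]$ vanishes at the interior point $b$. It then vanishes
identically, although $F<\ell$ just to the left of $b$. So every gap ends
at $1/\mu$. The symmetric argument shows that in case (ii) every gap starts
at $0$. Now apply Proposition \ref{prop:all}.
\end{proof}

For exponential service there is no gap, and we obtain $\PP_1$. For
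deterministic service there is one gap, with $a=\beta=0$, and we obtain
$\PP_2$ or $\BB_1$.

The numerical example of \cite{KKZ} is an equal mixture of the constant $1$
and an exponential with mean $1$. Here $G(u)<m(u)$ for $0<u<1$, and
$G(u)=m(u)=1-e^{-u}/2$ for $u\ge1$. So $\psi(x)=x\wedge1$ and $W^*=(0,1)$.

For the distribution in Proposition \ref{prop:rand}(ii), the rule $W^*$ has
loss at most $15$ at all loads, while no rule with finitely many windows
has bounded loss.

\section{Summary and Future Work}\label{sec:sum}

Under the M/GI model with a known finite-mean service-time distribution,
one preemption rule based on attained service is within a constant factor
of the optimal mean AoI at every load. A single threshold does this for
bathtub-shaped and unimodal hazard rates. In general, over a range of loads
of ratio $R$, the worst-case loss with $k$ windows is of order
$\sqrt{Q/\ln(eQ)}$, where $Q=R^{1/k}$.

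We have not optimized the constants, and the best replacement for $15$ is
open. For randomized rules with $k$ valleys, our bounds place the
worst-case loss between the orders $(Q/\ln(eQ))^{1/3}$ and
$(Q/\ln(eQ))^{1/2}$. It would also be of interest to find load-independent
rules for the tail of the AoI, and for non-Poisson arrivals, where a
preemptible stretch tests the load differently.

\end{document}
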